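# SHORT CONVERGENCE PROOFS FOR TWO DESCENT ALGORITHMS UNDER VARIABLE ORDERING STRUCTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bouza and Tammer for their scalarization algorithm. Let $A\subset\mathbb R^m$ be closed, and let the ordering be given by a lower semi-continuous map whose values are closed convex cones with nonempty interior, all contained in one closed, convex and pointed cone. If the search directions belong to the current ordering cones and the iterates have an accumulation point, then they converge to a weakly minimal point of $A$. The proof reflects each iterate in its successor and needs no estimate of the step sizes. The original assumptions that $A$ is convex with nonempty interior and that the ordering map is closed become superfluous. We also shorten the proof of their second theorem, on the weak stationarity of accumulation points of feasible iterates for a $C^1$ objective over a closed convex set, where the cones lie in a common cone as above and are described by a continuous functional.

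*2020 Mathematics Subject Classification.* 90C29, 90C26, 65K05.

*Key words and phrases.* Vector optimization, variable domination structure, descent algorithm, weakly minimal point.

## 1. Introduction

Let $A$ be a subset of $Y=\mathbb R^m$, and suppose that a cone $K(y)$ is attached to each $y\in Y$. A point $a\in A$ is strictly preferred to $y$ if $y-a\in\operatorname{int}K(y)$. We are interested in computing points of $A$ to which no point of $A$ is strictly preferred. For constant $K$, this is the weak minimality problem of classical vector optimization, and a standard tool is the nonlinear scalarization studied by Gerth and Weidner [7]. For variable cones, the theory and its applications are presented in the book of Eichfelder [6]. Gradient methods for smooth problems with variable cones were developed by Bello Cruz and Bouza Allende [3, 4].

Bouza and Tammer [5] extended the scalarization to variable domination structures and built a descent algorithm on it. Their main convergence result, [5, Theorem 4.4], says that the iterates converge to a weakly minimal point whenever they have an accumulation point. The proof, the only one known to us, has four parts:

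- a fixed ball is shown to lie in all nearby cones;
- a dominating point is moved into the interior of the convex set $A$;
- a positive lower bound for the step sizes is deduced;
- an analysis of angles shows that the step sizes nevertheless tend to zero.

The purpose of this paper is to show that this comparison of step sizes can be avoided. The algorithm takes the largest admissible power of two as its step, so the doubled step is not admissible. This implies

$$2y_{n+1}-y_n\notin A+K(y_n). \tag{1.1}$$

If $y_n\to\overline y$, the left-hand side also tends to $\overline y$, and weak minimality is the limiting form of (1.1). The argument uses nothing about the shape of $A$.

The other theorem of that paper, [5, Theorem 5.6], concerns a gradient-type algorithm with an Armijo rule [1]. Its proof treats separately the cases in which the step sizes have a positive limit, tend to zero, or are unbounded. The related result [4, Theorem 4.3] is also proved by cases on the limit of the step sizes. We test a single fixed step instead. This device is classical for scalar problems, see Polak [9], and we claim only its adaptation to the present setting.

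Both theorems of [5] need conventions that are used in the proofs there but are missing from the printed statements. In the first, the directions belong to the ordering cones and the limit belongs to $A$. In the second, the feasible set is convex and contains the iterates. We state these conventions explicitly. Examples 3.6 and 4.4 show that the theorems are false if any one of them is omitted. Apart from them, we assume nothing beyond the hypotheses of [5], and no result of [5] is used in our proofs.

Section 2 fixes the solution concepts. Section 3 contains the proof of the main theorem, and Section 4 deals with the gradient-type algorithm.

Throughout, norms of vectors are Euclidean and cones contain the origin. A cone $P$ is pointed if $P\cap(-P)=\{0\}$. We use the following form of the separation theorem: if $P\subset\mathbb R^m$ is a closed convex cone and $z\notin P$, then there is a unit vector $q$ with $\langle q,z\rangle<0\le\langle q,u\rangle$ for all $u\in P$. We also need one continuity notion, see [2].

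**Definition 1.1.** A map $K:Y\rightrightarrows Y$ is **Berge-lower semi-continuous (B-lsc) at** $\overline y$ if every open set that meets $K(\overline y)$ also meets $K(y)$ for all $y$ near $\overline y$.

In that case, whenever $y_n\to\overline y$, each $u\in K(\overline y)$ is the limit of points $u_n\in K(y_n)$.

## 2. Solution concepts and the scalarizing functional

The following assumptions are in force in the rest of the paper.

- $Y=\mathbb R^m$, and $A\subset Y$ is nonempty.
- For every $y\in Y$, the set $K(y)$ is a closed convex cone with nonempty interior.

The letter $\mathcal K$ always stands for a closed, convex and pointed cone in $Y$.

**Definition 2.1.** A point $\overline y\in A$ is **minimal** if $A\cap(\overline y-K(\overline y))=\{\overline y\}$. It is **weakly minimal** if

$$A\cap(\overline y-\operatorname{int}K(\overline y))=\emptyset. \tag{2.1}$$

The scalarizing functional of [5] is

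$$\psi(y,r):=\inf\{t\in\mathbb R:\ y+tr\in A+K(y)\},\qquad y\in Y,\ r\in Y\setminus\{0\}.$$

For $y\in A$ we have $\psi(y,r)\le0$. The inequality is strict exactly when $y-tr\in A+K(y)$ for some $t>0$.

## 3. Convergence of the algorithm for geometric problems

The first algorithm of [5] looks for a direction on which $\psi$ is negative and takes the longest dyadic step along it.

**Algorithm 1**

*Initial step.* Choose $y_0\in A$.

*Iterative step.*

- If $\psi(y_n,r)=0$ for all unit vectors $r\in K(y_n)$, stop. Otherwise, choose a unit vector $r_n\in K(y_n)$ with $\psi(y_n,r_n)<0$.
- Compute
$$j_n:=\max\{j\in\mathbb Z:\ y_n-2^jr_n-k\in A\text{ for some }k\in K(y_n)\}. \tag{3.1}$$
- Choose $k_n\in K(y_n)$ such that
$$y_{n+1}:=y_n-2^{j_n}r_n-k_n\in A. \tag{3.2}$$

**Remark 3.1.** The requirement $r_n\in K(y_n)$ is not displayed in the algorithm in [5], but the proofs of Proposition 4.2 and Theorem 4.4 there use it. As in [5], a statement about a generated sequence presupposes that the integers $j_n$ exist. Corollary 3.5 gives conditions under which they do.

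We first identify the limit of a convergent sequence.

**Proposition 3.2.** *Suppose that Algorithm 1 generates an infinite sequence converging to $\overline y$, and that $K$ is B-lsc at $\overline y$. Then (2.1) holds.*

*Proof.* Fix $a\in A$ and put $z_n:=2y_{n+1}-y_n-a$, so that $z_n\to\overline y-a$. By (3.2),

$$a=y_n-2^{j_n+1}r_n-(2k_n+z_n).$$

If $z_n$ belonged to $K(y_n)$, so would $2k_n+z_n$, and $j_n+1$ would be admissible in (3.1). Hence $z_n\notin K(y_n)$, which is (1.1).

Choose unit vectors $q_n$ with $\langle q_n,z_n\rangle<0\le\langle q_n,u\rangle$ for all $u\in K(y_n)$, and let $q$ be an accumulation point of $\{q_n\}$. Each point of $K(\overline y)$ is a limit of points of $K(y_n)$, so

$$\langle q,\overline y-a\rangle\le0\le\langle q,u\rangle\qquad\text{for all }u\in K(\overline y).$$

Thus $\overline y-a-\varepsilon q\notin K(\overline y)$ for every $\varepsilon>0$, and therefore $\overline y-a\notin\operatorname{int}K(\overline y)$. $\square$

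The main theorem follows.

**Theorem 3.3.** *Suppose that*

(a) *$K(y)\subset\mathcal K$ for all $y\in A$, where $\mathcal K$ is a closed, convex and pointed cone;*

(b) *Algorithm 1 generates an infinite sequence $\{y_n\}$ with an accumulation point $\overline y$;*

(c) *$K$ is B-lsc at $\overline y$.*

*Then $y_n\to\overline y$ and (2.1) holds. In particular, $\overline y$ is a weakly minimal point of $A$ whenever $\overline y\in A$, which is automatic if $A$ is closed.*

*Proof.* Since $\mathcal K$ is pointed, $\|u+v\|$ has no zero on the compact set $\{(u,v)\in\mathcal K\times\mathcal K:\|u\|+\|v\|=1\}$. By homogeneity, there is $c>0$ with

$$c\|u\|\le\|u+v\|\qquad\text{for all }u,v\in\mathcal K. \tag{3.3}$$

By (3.2) and (a), we have $y_i-y_n\in\mathcal K$ for $i\le n$. Letting $y_n$ tend to $\overline y$ along a subsequence gives $y_i-\overline y\in\mathcal K$ for all $i$. Now (3.3), with $u=y_n-\overline y$ and $v=y_i-y_n$, yields

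$$c\|y_n-\overline y\|\le\|y_i-\overline y\|\qquad\text{for all }n\ge i.$$

The right-hand side is arbitrarily small for suitable $i$. Hence $y_n\to\overline y$, and Proposition 3.2 applies. $\square$

**Remark 3.4.** Theorem 3.3 contains [5, Theorem 4.4]. That theorem assumes in addition that $A$ is convex, that $\operatorname{int}A\neq\emptyset$, and that $K$ has a closed graph and is B-lsc everywhere. The closedness of $A$ enters its proof through [5, Proposition 4.2].

The new ingredient here is (1.1). The convergence of a $\mathcal K$-decreasing sequence with an accumulation point is a standard fact about ordered spaces (see [8] for background), and it is used without proof in [5]. Passing to the limit in separating vectors is also standard, and appears in [5, Proposition 3.11 and Lemma 3.12].

**Corollary 3.5.** *Let $A$ be compact, let $K$ be B-lsc at each point of $A$, and assume (a) of Theorem 3.3. Then Algorithm 1 is well defined, and it either stops at a minimal point or converges to a weakly minimal point.*

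*Proof.* Consider the numbers $t>0$ for which $y_n-tr_n=a+k$ with $a\in A$ and $k\in K(y_n)$. There is such a number because $\psi(y_n,r_n)<0$. Every smaller positive number has the same property because $r_n\in K(y_n)$. By (3.3), all of them satisfy $ct\le\|y_n-a\|\le\operatorname{diam}A$. So $j_n$ exists.

If $a\in A$ and $0\ne y_n-a\in K(y_n)$, then $\psi(y_n,r)<0$ for $r=(y_n-a)/\|y_n-a\|$. Hence the algorithm can stop only at a minimal point. If it does not stop, compactness provides an accumulation point in $A$, and Theorem 3.3 applies. $\square$

The next example explains the two conventions.

**Example 3.6.** In both cases below, $A$ is convex with nonempty interior and $K$ is a constant pointed cone.

(i) *The limit need not belong to $A$.* Take $A=(0,1)$, $K\equiv\mathbb R_+$, $r_n=1$ and $k_n=0$. Then $2^{j_n}$ is the largest power of two strictly below $y_n$, so $0<y_{n+1}\le y_n/2$. The limit is $0\notin A$.

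(ii) *Directions outside the cone can destroy convergence.* Take $A=[0,1]^2$ and $K\equiv\{z\in\mathbb R^2:z_2\ge|z_1|\}$. Let $y_n$ alternate between $(0,0)$ and $(1,0)$, and put $r_n=y_n-y_{n+1}$ and $k_n=0$. Then $y_n-tr_n\in A+K$ exactly when $0\le t\le1$, so $\psi(y_n,r_n)=-1$ and $j_n=0$. This divergent sequence obeys every rule of the algorithm except $r_n\in K(y_n)$.

## 4. Convergence of the algorithm for functional problems

We turn to the minimization of a map $F:\mathbb R^d\to Y$ over a nonempty set $C\subset\mathbb R^d$ with respect to $K$. The hypotheses are the following.

(F1) $F$ is continuously differentiable, with Jacobian $\nabla F$.

(F2) $l:Y\times Y\to\mathbb R$ is continuous and positively homogeneous in its second argument, and $|l(y,z)|\le M\|z\|$ for some constant $M$.

(F3) $K(y)=\{z:l(y,z)\le0\}$ and $\operatorname{int}K(y)=\{z:l(y,z)<0\}$ for all $y\in Y$.

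They follow from (H1)–(H5) of [5], with the conventions $l(y,0)=0$ and $0\in K(y)$ used there. The convexity of $l(y,\cdot)$, which is also assumed in [5], will not be needed.

**Definition 4.1.** A point $x\in C$ is **weakly stationary** if $-\nabla F(x)v\notin\operatorname{int}K(F(x))$ for all $v\in C-x$. By (F3), this means that $l(F(x),-\nabla F(x)v)\ge0$ for all such $v$.

**Algorithm 2**

*Initial step.* Choose $x_0\in C$ and $\sigma\in(0,1)$.

*Iterative step.*

- Compute a solution $v_n$ of
$$\min_{v\in C-x_n}\ \tfrac12\|v\|^2+l(F(x_n),-\nabla F(x_n)v). \tag{$P_n$}$$
- If $v_n=0$, stop. Otherwise, let $j_n$ be the largest integer $j$ such that
$$F(x_n)-F(x_n+2^jv_n)+\sigma2^j\nabla F(x_n)v_n\in K(F(x_n)). \tag{4.1}$$
- Put $x_{n+1}:=x_n+2^{j_n}v_n$.

The following statement is [5, Theorem 5.6] with its conventions made explicit.

**Theorem 4.2.** *Assume (F1)–(F3). Let $C$ be closed and convex, and let $K(F(x))\subset\mathcal K$ for all $x\in C$, where $\mathcal K$ is a closed, convex and pointed cone. If Algorithm 2 generates an infinite sequence in $C$, then each of its accumulation points is weakly stationary.*

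*Proof.* Put $w_n:=-\nabla F(x_n)v_n$. Comparing $v_n$ with $v=0$ in $(P_n)$ gives

$$\tfrac12\|v_n\|^2\le-l(F(x_n),w_n)\le M\|\nabla F(x_n)\|\,\|v_n\|.$$

Thus $w_n\in K(F(x_n))\subset\mathcal K$ and $\|v_n\|\le2M\|\nabla F(x_n)\|$. Given an accumulation point $x^*\in C$, we can therefore choose an infinite index set $N$ along which $(x_n,v_n,w_n)\to(x^*,v^*,w^*)$. Here $w^*=-\nabla F(x^*)v^*\in\mathcal K$.

By (4.1), $F(x_n)-F(x_{n+1})\in\sigma2^{j_n}w_n+\mathcal K\subset\mathcal K$. Summing these inclusions from $n$ onwards and letting the final index tend to infinity in $N$, we obtain

$$F(x_n)-F(x^*)-\sigma t\,w_n\in\mathcal K\qquad\text{for all }n\text{ and }0\le t\le2^{j_n}. \tag{4.2}$$

Suppose that $l(F(x^*),w^*)<0$. Since

$$F(x^*)-F(x^*+tv^*)-\sigma tw^*=t\big[(1-\sigma)w^*+o(1)\big]\qquad(t\downarrow0),$$

we can fix $t=2^j$, with an integer $j\le0$, such that

$$l\big(F(x^*),\,F(x^*)-F(x^*+tv^*)-\sigma tw^*\big)<0.$$

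By continuity, this $j$ satisfies (4.1) for all large $n\in N$, so $t\le2^{j_n}$ for these $n$. The limit of (4.2) along $N$ then gives $-w^*\in\mathcal K$. Pointedness forces $w^*=0$, a contradiction. Hence $l(F(x^*),w^*)\ge0$.

Finally, let $v\in C-x^*$ and $s\in(0,1]$. By convexity, $x^*+sv-x_n$ is feasible for $(P_n)$. Comparing it with $v_n$ and passing to the limit along $N$, we get

$$0\le\tfrac12\|v^*\|^2+l(F(x^*),w^*)\le\tfrac12s^2\|v\|^2+s\,l(F(x^*),-\nabla F(x^*)v).$$

Dividing by $s$ and letting $s\downarrow0$ gives $l(F(x^*),-\nabla F(x^*)v)\ge0$. $\square$

**Remark 4.3.** The bound on $v_n$ and the final comparison follow the ideas of [5, Proposition 5.2 and Lemma 5.4]. The saving comes from the fixed step, which removes the case analysis, and from (4.2), which makes it unnecessary to prove that $\{F(x_n)\}$ converges.

The proof of Proposition 5.2 in [5] uses both the convexity of $C$ and the inclusion $x_n\in C$. The inclusion is automatic if $C$ is convex and the search in (4.1) is restricted to $j\le0$. Our proof applies without change to that variant, since the test exponent was chosen nonpositive.

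Neither convention can be dropped.

**Example 4.4.** Let $Y=\mathbb R$, $l(y,z)=-z$ and $\sigma=1/2$, so that $K\equiv\mathbb R_+$.

(i) *A nonconvex feasible set.* Take $F(\xi,\eta)=\xi^2/3+\eta$, $C=(\mathbb R\times\{0\})\cup\{(0,-3)\}$ and $x_0=(1,0)$. At a point $(\xi,0)$ with $0<\xi\le1$, the solution of $(P_n)$ is $(-2\xi/3,0)$, because the isolated feasible point gives the positive value $3/2-\xi^2/6$. Condition (4.1) becomes $2^j\le3/2$. Hence $x_n=(3^{-n},0)\to(0,0)$. The limit is not weakly stationary, as $v=(0,-3)$ shows.

(ii) *Iterates that leave $C$.* Take $F(x)=(x^2-1)^2$, $C=[0,1/2]$ and $x_0=1/4$. Since $F\ge0$, a descent step satisfying (4.1) has length at most

$$\frac{2F(x_n)}{|F'(x_n)|}=\frac{|x_n^2-1|}{2x_n}.$$

At $x_0$ we have $v_0=1/4$, the bound equals $15/8$, and $j=2$ satisfies (4.1). So $x_1=5/4$. Whenever $x_n>1$, the direction $v_n$ is negative, hence a descent direction, and the bound is smaller than $x_n-1$. Thus $x_1>x_2>\dots>1$, and the limit lies outside $C$.

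## 5. Conclusions

Under the conventions stated above, both convergence theorems of [5] have short and direct proofs. For the first, the maximality of the step gives the exclusion (1.1), whose limit is weak minimality. As a by-product, the theorem holds for every closed set $A\subset\mathbb R^m$ and for B-lsc ordering maps that need not be closed, provided that the cones lie in a common closed, convex and pointed cone. For the second, one fixed trial step and the pointedness of the common cone suffice. Both arguments use compactness in finite dimensions, and we make no claim about general Banach spaces.
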